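# Resonance in Wait-Free Federated Learning: Tight Bounds on the Cost of Local Steps in SWIFT on a Fixed Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In the decentralized algorithm SWIFT, each client averages its neighbors' models, without waiting, once every $H$ of its own gradient steps. We determine how its error after $T$ iterations depends on $H$. We consider a fixed network, randomly activated clients, constant step-sizes, and smooth non-convex objectives with noise $\sigma^2$ and heterogeneity $\zeta^2>0$. For large $H$ and $T\gtrsim H^2$, every choice of sampling probabilities and client step-sizes has worst-case error $\Omega\big(\sqrt{(\sigma^2+\zeta^2H^{2/3})/T}\big)$. Under uniform sampling, $H^{2/3}$ rises to $H^2$. For $T\gtrsim H^4$, calibrated step-sizes attain both bounds, the first for typical sampling probabilities. Constants depend on the number of clients and on lower bounds for the weights and probabilities. The exponents come from rational approximation of the ratios of client speeds. For two clients we find the rate for every ratio, and the golden ratio is optimal up to constants. We also show that with a common step-size and $H=2$ the worst-case error need not vanish, contrary to the original convergence theorem.

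## 1 Introduction

Decentralized Federated Learning (FL) has two standard ways to spend less time communicating. Clients can take $H$ local steps between averaging operations, and they can stop waiting for one another. In synchronous algorithms, local steps leave the leading term of the rate unchanged for $H$ up to order $T^{1/4}$ (Koloskova et al., 2020).

SWIFT (Bornstein et al., 2023) combines the two. Each client counts its own steps and, at every $H$-th one, averages whatever models its neighbors currently hold. Its authors state an $\mathcal O(1/\sqrt T)$ rate together with a communication cost that falls with $H$. They leave the choice of client sampling probabilities to future work.

We show that local steps cannot be made free in this algorithm, and we find how much the sampling probabilities can help. The weight that a client's gradients receive depends on the order in which clients average. When two speeds are close to a simple ratio, that order repeats for a long time, and heterogeneity acts as strongly correlated noise. Our **main contributions** concern a fixed network, constant step-sizes and $\zeta>0$.

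▷ **(1)** For large $H$ and $T\gtrsim H^2$, heterogeneity enters the leading term with a factor of order at least $H^{2/3}$, whatever the sampling probabilities. Under uniform sampling the factor is of order at least $H^2$ (Theorem 1).

▷ **(2)** For large $H$ and $T\gtrsim H^4$, we prove matching upper bounds. Up to constants, uniform sampling is the worst choice and a random choice is the best (Theorem 2).

▷ **(3)** In the range of (1), keeping the $\mathcal O(1/\sqrt T)$ rate requires $\Omega(T)$ averaging operations (Corollary 1).

▷ **(4)** A two-client example refutes the original convergence theorem for $H=2$ (Proposition 1).

## 2 Related Works

| Algorithm | Error | Range |
|---|---|---|
| Synchronous periodic averaging (Koloskova et al., 2020) | $\mathcal O(T^{-1/2}+(H/T)^{2/3})$ | $T\ge H$ |
| SWIFT, any sampling | $\Omega(H^{1/3}T^{-1/2})$ | $T\gtrsim H^2$ |
| SWIFT, typical sampling | $\Theta(H^{1/3}T^{-1/2})$ | $T\gtrsim H^4$ |
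| SWIFT, uniform sampling | $\Omega(HT^{-1/2})$ | $T\gtrsim H^2$; tight for $T\gtrsim H^4$ |

*Table 1: Worst-case mean squared gradient norm with tuned step-sizes. The network and problem constants are fixed, and $H$ is large. The last three rows are proved here.*

**Asynchronous Learning.** Lian et al. (2018) use averaging that preserves the mean model. Even et al. (2023) allow local steps and more general schedules, assuming that communication contracts toward that mean. SWIFT's one-sided averaging moves the mean. Zhou and Pu (2025) study one-sided averaging with bounded delays and no local steps. Unequal speeds can bias the objective, and rescaling updates is a known remedy (Wang et al., 2020; Mahran et al., 2026). Our upper bound uses this remedy.

**Lower Bounds for Local Steps.** Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2024) bound the effect of client drift in synchronous Local SGD. Drift decays like $(H/T)^{2/3}$, whereas the effect found here decays like $T^{-1/2}$. We follow their practice of treating small and large step-sizes with separate instances.

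**Diophantine Approximation.** The closest precedent for our mechanism is due to Angel, Peres and Wilson (2008). They show that the single-card relaxation time of a shuffle is governed by a competition between rational approximation and diffusion, with badly approximable ratios best. Boczkowski et al. (2018) and Berkes and Borda (2022) find related effects for random walks. We know of no earlier result of this kind for SWIFT.

**Proof Techniques.** Limits of products of stochastic matrices are a standard tool (Nedić and Olshevsky, 2015; Elboim et al., 2022). Our upper bound uses blocks of length about $1/(\gamma L)$, following Koloskova et al. (2023). Detecting a jump with a Fejér kernel and integrating exponentials over polytopes one variable at a time are classical devices.

## 3 Problem Formulation

**Decentralized FL.** There are $n\ge2$ clients, and the objective is $f=\sum_i\omega_if_i$ for a probability vector $\omega$. At iteration $t$, an active client $i_t$ is drawn independently from a probability vector $p$. Bornstein et al. take $\omega=p$. We allow the two to differ.

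**Periodic Averaging.** All models start at $x^0$. Client $i$ has a counter $u_i\in\{1,\dots,H\}$, identified with $\mathbb Z_H$, giving the number of activations until it next averages. The initial counters are arbitrary. The active client $i=i_t$ computes a stochastic gradient $g^t$ of $f_i$ at $x_i^t$ and sets

$$x_i^{t+1}=\begin{cases}\sum_jW_{ij}x_j^t-\gamma_ig^t,&u_i^t=1,\\ x_i^t-\gamma_ig^t,&\text{otherwise,}\end{cases}\qquad u^{t+1}=u^t-e_i \pmod H.\tag{1}$$

Other models are unchanged. With equal step-sizes $\gamma_i$, this is Algorithm 1 of Bornstein et al. with communication set $\mathcal C_{H-1}$.

**Assumption 1 (Network).** $W$ is row-stochastic. For some $\kappa>0$, we have $W_{ii},p_i,\omega_i\ge\kappa$ for all $i$, and the directed graph $\{(i,j):W_{ij}\ge\kappa\}$ is strongly connected.

No symmetry of $W$ is required. The positive constants $c,C,H_0$ depend only on $n$ and $\kappa$, and $c,C$ may change from line to line.

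## 4 Client Influence under Periodic Averaging

**Client-Communication Matrices.** Let $A(i,u)$ be the identity matrix, with row $i$ replaced by row $i$ of $W$ if $u_i=1$. Put

$$\Pi_{s,t}=A(i_{t-1},u^{t-1})\cdots A(i_s,u^s),\qquad \Pi_{t,t}=I.$$

The rows of $\Pi_{0,t}$ converge to a common probability vector (Lemma 2). Let $\phi(u)$ be its expectation given $u^0=u$. Conditioning on the first activation gives

$$\phi(u)=\sum_ip_i\,\phi(u-e_i)A(i,u).\tag{2}$$

Write $\mathbb E_*$ for expectation with $u^0$ uniform, which is the stationary law of the counters. Set $q_i=p_i\,\mathbb E_*\phi_i(u^0)$.

**Accumulated Influence.** Over a window of $b$ iterations, client $i$'s updates enter client $k$'s model with total weight

$$K_{ki}(t,b)=\sum_{s=t}^{t+b-1}\mathbf 1\{i_s=i\}\,(\Pi_{s+1,t+b})_{ki}.$$

We will show that $K_{ki}(0,b)$ is close to $bq_i+p_iZ_i(b)$, where

$$Z_i(b)=\sum_{s=1}^b\big(\phi_i(u^s)-\mathbb E_*\phi_i\big),\qquad \sum_iZ_i(b)=0.$$

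**Resonance.** For $m\in\mathbb Z^n$, let $|m|=\max_i|m_i|$ and define

$$\theta(m)=|m\cdot p|+\frac{|m|^2}{H},\qquad \frac1Q=\min_i\ \max_{j\ne i}\ \min_{a,a'\in\{1,2,\dots\}}\theta(ae_i-a'e_j).$$

The two terms of $\theta$ measure how quickly a repeating pattern of counters is destroyed by drift and by diffusion. Always $Q\le H$, with equality for uniform $p$.

Dirichlet's approximation theorem gives integers $1\le a\le\lceil H^{1/3}\rceil$ and $a'$ with $|ap_i/p_j-a'|\le H^{-1/3}$. For $H\ge H_0$ we have $1\le a'\le CH^{1/3}$, so

$$cH^{1/3}\le Q\le H\qquad\text{for every }p.\tag{3}$$

## 5 Theoretical Analysis

**Main Message.** The rate is that of SGD with noise $\sigma^2$ plus $\zeta^2$ times the variance per iteration of the accumulated influence. That variance depends on the arithmetic of $p$.

Fix $L,\Delta,\zeta>0$ and $\sigma\ge0$.

**Assumption 2 (Objectives).** Each $f_i:\mathbb R^d\to\mathbb R$ is $L$-smooth, $f(x^0)-\inf f\le\Delta$, and $\sum_i\omega_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.

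**Assumption 3 (Noise).** Given the whole activation sequence and all earlier gradients, $\xi^t=g^t-\nabla f_{i_t}(x^t_{i_t})$ has mean zero and second moment at most $\sigma^2$.

Thus $\sigma^2$ is the variance of a whole mini-batch. Let $\bar x^t=\frac1n\sum_ix_i^t$. Taking the supremum over instances satisfying Assumptions 2 and 3, define

$$\mathcal E=\sup\ \frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2,\qquad \mathcal E^*=\inf_{\gamma_1,\dots,\gamma_n\ge0}\mathcal E,\qquad \Lambda=\frac{L\Delta}{\zeta^2}+\frac{\sigma^2+\zeta^2}{L\Delta}\ge2.$$

The upper bounds involve a quantity $V=V(p,H)\in[1,H^2]$, defined explicitly in (9). It does not depend on $W$ or $\omega$.

**Lemma 1 (Fluctuation of Influence).** *Under Assumption 1, let $H\ge H_0$.*

*(a) Some client $i$ satisfies $\mathbb E_*Z_i(B)^2\ge cBQ^2$ for all $B\ge CHQ$.*

*(b) If $B\ge H^2$ and $b\le B$, then $\mathbb E_*(K_{ki}(0,b)-bq_i)^2\le CBV$ for all $k,i$.*

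**Theorem 1 (Lower Bound).** *Under Assumption 1, if $H\ge H_0$ and $T\ge C\Lambda H^2$, then*

$$\mathcal E^*\ge c\sqrt{\frac{L\Delta(\sigma^2+\zeta^2Q^2)}{T}}.$$

*Here $Q^2\ge cH^{2/3}$ for every $p$, and $Q^2=H^2$ for uniform $p$. One-dimensional convex instances suffice.*

**Theorem 2 (Upper Bound).** *Under Assumption 1, if $H\ge H_0$ and $T\ge C\Lambda H^4$, then suitable step-sizes $\gamma_i\propto\omega_i/q_i$ give*

$$\mathcal E\le C\sqrt{\frac{L\Delta(\sigma^2+\zeta^2V)}{T}}.$$

*Besides $V\le H^2$, the following hold for probability vectors $p$ with entries at least $\kappa$.*

*(i) For each $y\ge1$, the set of $p$ with $V>yH^{2/3}$ has Lebesgue measure at most $Cy^{-2/3}$.*

*(ii) For almost every $p$, we have $V\le CH^{2/3}\log^2H$ for all sufficiently large $H$.*

*(iii) If $n=2$, then $V\le CQ^2$ for every $p$.*

**Convergence Rate Remarks.** **(1)** Both exponents, $2/3$ and $2$, are sharp on every network satisfying Assumption 1. **(2)** Draw $p$ from any fixed small ball around the uniform vector. By (i), this reduces $H^2$ to $\mathcal O(H^{2/3})$ with probability $0.99$, with a constant depending on the ball. **(3)** The calibration $q_i$ depends only on $W$, $p$ and $H$. On a ring with rotation-invariant weights and uniform $p=\omega$, the step-sizes are equal. There the $H^2$ bound is tight for unmodified SWIFT.

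**Corollary 1 (Communication).** *Fix $n,\kappa,L,\Delta,\sigma,\zeta$. Let $R=T/H$, which is the number of averaging operations up to an additive $n$. For $H_0\le H\le\sqrt{T/(C\Lambda)}$,*

$$\mathcal E^*=\Omega(T^{-1/6}R^{-1/3})\ \text{ for every }p,\qquad \mathcal E^*=\Omega(\sqrt T/R)\ \text{ for uniform }p.$$

*In this range, $\mathcal E^*=\mathcal O(T^{-1/2})$ forces $R=\Omega(T)$.*

This follows by substituting $H=T/R$ in Theorem 1.

**Communication Remarks.** **(1)** Take $H$ to be a small multiple of $T^{1/4}$. Synchronous averaging then has error $\mathcal O(T^{-1/2})$. SWIFT has error $\Theta(T^{-5/12})$ with the best sampling and $\Theta(T^{-1/4})$ with uniform sampling. **(2)** These bounds count iterations and averaging operations. They do not contradict the run-time gains that Bornstein et al. measured with $H\le2$.

## 6 Two-Client Examples

**The Golden Ratio.** For $n=2$ and $H,T$ as in Theorem 2, the two theorems give

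$$\mathcal E^*\asymp\sqrt{L\Delta(\sigma^2+\zeta^2Q^2)/T}\qquad\text{for every admissible }p.$$

Let $p_1/p_2=(1+\sqrt5)/2$. For $m=(a,-a')$, the inequality $|a'^2-aa'-a^2|\ge1$ gives $|m\cdot p|\ge c/|m|$. Hence $\theta(m)\ge cH^{-1/3}$, and $Q^2\asymp H^{2/3}$ for all large $H$.

**A Common Step-Size.** The next example meets the conditions $W_{ii}\ge1/n$ and $p_iW_{ij}=p_jW_{ji}$ of Bornstein et al.

**Proposition 1.** *Let*

$$n=H=2,\qquad p=\omega=(1/3,2/3),\qquad W=\begin{pmatrix}2/3&1/3\\1/6&5/6\end{pmatrix}.$$

*For all sufficiently large $T$ and every common step-size, $\mathcal E\ge c\min\{L\Delta,\zeta^2\}$, even without noise.*

Their Theorem 1 gives a bound that tends to zero, so it fails for $\mathcal C_1$. Its proof uses an expected communication matrix in which every client would average if selected. Given the counters, only clients with $u_i=1$ would do so.

## 7 Conclusion

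On a fixed network, for large $H$ and $T\gtrsim H^4$, local steps in SWIFT multiply the heterogeneity term by a factor between $H^{2/3}$ and $H^2$, and both extremes occur. We have not optimized the dependence on $n$ and $\kappa$, and our upper bound does not cover $H^2\lesssim T\lesssim H^4$. The lower bound concerns the update rule (1). It leaves open averaging weights that vanish with $T$, varying step-sizes, and other wait-free algorithms.

# Supplementary Material

## A Proofs of the Main Theorems

Let $\mathcal F_t$ be the history before iteration $t$, and let $\operatorname{osc}(x)=\max_{k,l}\|x_k-x_l\|$. Unrolling (1) gives

$$x_k^{t+b}=\sum_j(\Pi_{t,t+b})_{kj}x_j^t-\sum_{s=t}^{t+b-1}(\Pi_{s+1,t+b})_{k,i_s}\gamma_{i_s}g^s.\tag{4}$$

The coefficients depend only on the activation sequence and the initial counters. Noise terms with such coefficients are orthogonal by Assumption 3. Lemmas 2–9 are stated in Appendix B.

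### Proof of Theorem 1

Put $\gamma=\max_i\gamma_i$. Fix an integer $B$ with $CH\le B\le T/2$, and assume $T\ge CH^2$. The first two steps hold for every $H$.

**Small Step-Sizes.** Suppose $\gamma<1/(LB)$, and put $\epsilon^2=L\Delta B/(2T)$. Give all clients the same noiseless function, with $x^0=0$. Its derivative is $-\epsilon$ up to $\Delta/(2\epsilon)$, then rises with slope $L$ to zero and stays there. The initial gap is $\Delta/2+\epsilon^2/(2L)\le\Delta$.

Each iteration increases the largest model by at most $\gamma\epsilon$, and $T\gamma\epsilon\le\Delta/(2\epsilon)$. The derivative at $\bar x^t$ therefore stays at $-\epsilon$, so

$$\mathcal E\ge L\Delta B/(2T).\tag{5}$$

**Large Step-Sizes.** Otherwise put $\mu=1/(\gamma B)\le L$ and $\alpha_i=\gamma_i/\gamma$. Take $x^0=0$, independent symmetric noise $\pm\sigma$, and

$$f_i(x)=\tfrac\mu2x^2+h_ix,\qquad \sum_i\omega_ih_i=0,\qquad |h_i|\le\zeta.$$

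Define

$$Y_t=\sum_{s=t}^{t+B-1}(\Pi_{s+1,t+B})_{1,i_s}\,\alpha_{i_s}(h_{i_s}+\xi^s).$$

By (4),

$$\gamma|Y_t|\le\|x^t\|_\infty+\|x^{t+B}\|_\infty+\frac1B\sum_{s=t}^{t+B-1}\|x^s\|_\infty.$$

Square and sum over $t<T-B$. Apply Lemma 4(b) to the left side. On the right, use $\|x^t\|_\infty\le|\bar x^t|+\operatorname{osc}(x^t)$ and Lemma 3, which applies because $\gamma\mu H=H/B$ is small. This gives

$$cT\gamma^2\,\mathbb E_*Y_0^2\le C\sum_{t<T}\mathbb E(\bar x^t)^2+CT\gamma^2(H\sigma^2+H^2\zeta^2).$$

Since $f'(x)=\mu x$,

$$\mathcal E\ge B^{-2}\big(c\,\mathbb E_*Y_0^2-C(H\sigma^2+H^2\zeta^2)\big).\tag{6}$$

**Bounding $\mathbb E_*Y_0^2$.** Now let $H\ge H_0$ and $B\ge C_1HQ$, with $C_1$ large. Abbreviate $K_i=K_{1i}(0,B)\le B$. Lemmas 2 and 6(a) give $\mathbb E_*K_i\ge cB$.

Choose $l$ with $\alpha_l=1$. By Cauchy–Schwarz, the noise contributes at least $\sigma^2\mathbb E_*K_l^2/B\ge cB\sigma^2$. The remaining contribution is $\mathbb E_*(\sum_k\alpha_kh_kK_k)^2$. We choose $h$ in two cases, using a small constant $c_0$.

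*Case 1: some $\alpha_j\le c_0$.* Take $h_l=\kappa\zeta/\omega_l$, $h_j=-\kappa\zeta/\omega_j$, and all other entries zero. Then $\sum_k\alpha_kh_kK_k$ has mean at least $c\zeta B$. Its second moment is at least $c\zeta^2BQ^2$, since $B\ge Q^2$.

*Case 2: all $\alpha_k>c_0$.* Let $i$ be the client in Lemma 1(a), and take

$$h_k=\kappa c_0\zeta\,\frac{\mathbf 1\{k=i\}-v}{\alpha_kp_k},$$

with $v\in(0,1)$ chosen so that $\sum_k\omega_kh_k=0$. Because $\sum_kZ_k=0$, we have $\sum_k\alpha_kh_kp_kZ_k=\kappa c_0\zeta Z_i$. Lemmas 1(a) and 6(b) bound the second moment below by

$$c\zeta^2BQ^2-C\zeta^2(BH^{13/20}+H^2).$$

By (3), $Q^2\ge cH^{2/3}$ and $BQ^2\ge cC_1H^2$. For large $H_0$ and $C_1$, all negative terms here and in (6) are absorbed. In both cases, $\mathcal E\ge c\Sigma^2/B$ with $\Sigma^2=\sigma^2+\zeta^2Q^2$.

**Choosing $B$.** Take $B=\lceil\sqrt{T\Sigma^2/(L\Delta)}\rceil$. The hypothesis $T\ge C\Lambda H^2$ ensures $C_1HQ\le B\le T/2$. Both (5) and $c\Sigma^2/B$ are then at least $c\sqrt{L\Delta\Sigma^2/T}$. ∎

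### Proof of Theorem 2

Items (i)–(iii) are Lemma 9. For the rate, let $\eta>0$ be a small constant and set

$$\Sigma^2=\sigma^2+\zeta^2V,\qquad B=\Big\lceil\sqrt{T\Sigma^2/(L\Delta)}\Big\rceil,\qquad \gamma=\frac{\eta}{LB},\qquad \gamma_i=\frac{\gamma\omega_i}{q_i}.$$

Then $\gamma_i\le C\gamma$, and the hypothesis on $T$ ensures $B\ge H^2/\eta^2$. For the analysis, continue the iteration beyond time $T$.

**Bounding the Error of a Block.** For $0\le b\le B$, define

$$r_{k,b}(t)=x_k^{t+b}-\bar x^t+\gamma b\nabla f(\bar x^t).$$

Write $\|Y\|_T^2=\frac1T\sum_{t<T}\mathbb E\|Y(t)\|^2$. Put $r=\max_{k,b}\|r_{k,b}\|_T$ and $G=\|\nabla f(\bar x^\cdot)\|_T$. Both are finite.

In (4), replace each $g^s$ by $\nabla f_{i_s}(\bar x^t)$ plus an error. Since $\sum_iq_i\gamma_i\nabla f_i=\gamma\nabla f$, the vector $r_{k,b}$ is a sum of four terms.

1. The initial disagreement has norm at most $C\gamma(\sqrt H\sigma+H\zeta+HG)$, by Lemma 3.
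2. The noise has norm at most $C\gamma\sqrt B\sigma$.
3. The change in the gradients within the block contributes at most $C\gamma LB(r+\gamma BG)$.
4. The fluctuation of influence contributes $-\sum_i(K_{ki}(t,b)-bq_i)\gamma_i\nabla f_i(\bar x^t)$.

For the fourth term, use $\|\nabla f_i\|\le\|\nabla f\|+C\zeta$. Lemma 6(a), conditionally on $\mathcal F_t$, bounds the part involving $\nabla f$ by $C\gamma\sqrt BHG$. For the part involving $\zeta$, Lemmas 1(b), 4(a) and 6(a) give

$$\|K_{ki}(\cdot,b)-bq_i\|_T^2\le CBV+CBH^4/T\le CBV.$$

Using $H\le\eta\sqrt B$, we obtain $r\le C\eta r+C\eta\gamma BG+C\gamma\sqrt B\Sigma$. For small $\eta$,

$$r^2\le\tfrac12(\gamma BG)^2+C\gamma^2B\Sigma^2.\tag{7}$$

**Bounding the First Block.** Repeat this argument for the single starting time $t=0$. There is no initial disagreement, and Lemma 6(a) replaces $V$ by $H^2$. For $t<B$ it gives

$$\mathbb E\|\bar x^t-x^0\|^2\le C(\gamma B)^2\|\nabla f(x^0)\|^2+C\gamma^2B(\sigma^2+H^2\zeta^2).$$

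Smoothness gives $\|\nabla f(x^0)\|^2\le2L\Delta$ and $f(y)-\inf f\le2\Delta+L\|y-x^0\|^2$. Hence

$$\mathbb Ef(\bar x^t)-\inf f\le C\Delta+\frac{C(\sigma^2+H^2\zeta^2)}{LB}\qquad(t<B).\tag{8}$$

**Finishing the Bound.** Since $\gamma BL\le1$, smoothness yields

$$f(\bar x^{t+B})\le f(\bar x^t)-\frac{\gamma B}2\|\nabla f(\bar x^t)\|^2+\frac1{2\gamma B}\Big\|\frac1n\sum_kr_{k,B}(t)\Big\|^2.$$

Sum over $t<T$, telescope, and use (7) and (8):

$$G^2\le C\Big(\frac{L\Delta B}T+\frac{\Sigma^2}B+\frac{\sigma^2+H^2\zeta^2}T\Big).$$

The first two terms have the claimed order. So does the third, because $\sigma^2+H^2\zeta^2\le H^2\Sigma\sqrt{\Lambda L\Delta}\le\Sigma\sqrt{L\Delta T}$. ∎

### Proof of Proposition 1

Write $\phi_{ab}=\phi_1((a,b))$. Equation (2) reads

$$\phi_{22}=\tfrac13\phi_{12}+\tfrac23\phi_{21},\qquad \phi_{12}=\tfrac29\phi_{22}+\tfrac23\phi_{11},$$

$$\phi_{21}=\tfrac13\phi_{11}+\tfrac59\phi_{22}+\tfrac19,\qquad \phi_{11}=\tfrac29\phi_{21}+\tfrac59\phi_{12}+\tfrac19.$$

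Its unique solution is $(\phi_{22},\phi_{12},\phi_{21},\phi_{11})=(222,186,240,205)/435$. Thus $\mathbb E_*\phi_1=853/1740$.

Take $h=(\zeta,-\zeta/2)$, no noise, and $B=\lfloor T/2\rfloor$. Then $\sum_i\omega_ih_i=0$, but $\sum_iq_ih_i=-17\zeta/2610$. Lemma 6(a) gives $\mathbb E_*Y_0^2\ge c\zeta^2B^2$ for large $T$. Now apply (5) or (6), according to the step-size.

If an initial gap of exactly $\Delta$ is wanted, add a second coordinate carrying the same quadratic for all clients. This can only increase the gradient norm. ∎

## B Additional Lemmas

Assumption 1 holds throughout. Let $\delta(\Pi)$ be the largest total variation distance between two rows of a stochastic matrix $\Pi$. This coefficient is submultiplicative. For row vectors such as $\phi$, we use the $\ell_1$ norm.

**Lemma 2 (Contraction).** *For $s\le t$, $\mathbb E[\delta(\Pi_{s,t})\mid\mathcal F_s]\le Ce^{-c(t-s)/H}$. The rows of $\Pi_{0,t}$ have a common limit almost surely, and $\phi_i(u)\ge c$ for all $i,u$.*

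**Lemma 3 (Disagreement).** *Under Assumptions 2 and 3, suppose the $f_i$ are $\mu$-smooth, $\gamma=\max_i\gamma_i$, and $\gamma\mu H\le c$. Then*

$$\sum_{t<T}\mathbb E\operatorname{osc}(x^t)^2\le C\gamma^2\Big(TH\sigma^2+TH^2\zeta^2+H^2\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2\Big).$$

**Lemma 4 (Counters).** *For any initial counters and any $w:\mathbb Z_H^n\to\mathbb R$:*

*(a) $\big|\sum_{t<T}(\mathbb Ew(u^t)-\mathbb E_*w)\big|\le CH^2\|w\|_\infty$.*

*(b) If $w\ge0$ and $T\ge CH^2$, then $\sum_{t<T}\mathbb Ew(u^t)\ge cT\,\mathbb E_*w$.*

**Continuous Time.** We may generate the activations with independent Poisson processes of rates $Hp_j$. Given $u^0=u$, client $j$ averages at times $\tau_j+S_{jl}$ for $l\ge0$. Here $\tau_j$ is Gamma with shape $u_j$ and rate $Hp_j$. Also $S_{j0}=0$, and the increments of $S_j$ are Gamma with shape $H$ and the same rate. The $\tau_j$ and the increments are independent, and only $\tau$ depends on $u$.

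For fixed $S$, let $F_r(\tau)$ be the first row of the product of the first $r$ averaging matrices. Let $\mathcal B=[0,2/\kappa]^n$. Let $\mathcal G$ be the event that, for every $j$, the first $H$ increments of $S_j$ lie in $[1/(2p_j),2/p_j]$.

Fix a client $i$ and write $\tau_i=\tau_i'+\varepsilon$, where $\varepsilon$ is the last of the $u_i$ exponential waiting times. Define

$$D_i(u)=\phi(u-e_i)A(i,u)-\phi(u),\qquad \Omega_{jkl}=\{\tau_i'+S_{ik}<\tau_j+S_{jl}\le\tau_i+S_{ik}\}\quad(j\ne i).$$

**Lemma 5 (Effect of One Activation).** *For $H\ge H_0$, there is $\rho<1$, depending only on $n,\kappa$, such that:*

*(a) $\phi(u)=\mathbb E[\mathbf 1_{\mathcal G}\mathbf 1_{\tau\in\mathcal B}F_H(\tau)]+\mathcal O(e^{-cH})$. On $\mathcal G$, we have $\|F_{r+1}-F_r\|\le C\rho^r$ throughout $\mathcal B$ for $r<H$.*

*(b) $\|D_i(u)\|\le C\sum_{j\ne i}\sum_{k,l\ge0}\rho^{k+l}\,\mathbb P(\Omega_{jkl}\mid u)+Ce^{-cH}$. For uniform $u$, the probability of $\Omega_{jkl}$ given all counters other than $u_j$ is at most $C/H$.*

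*(c) $\mathbb E_*\|D_i\|\le C/H$ and $\mathbb E_*\|D_i\|^2\le CH^{-3/2}$.*

**Lemma 6 (Accumulated Influence).** *Write $K=K_{ki}(0,b)$.*

*(a) For any initial counters, $\mathbb E(K-bq_i)^2\le CbH^2$. Also $|\mathbb E_*K-bq_i|\le CH$.*

*(b) For $H\ge H_0$, $\mathbb E_*(K-bq_i-p_iZ_i(b))^2\le C(bH^{13/20}+H^2)$.*

**Fourier Coefficients.** For integer $m\in(-H/2,H/2]^n$, put $\chi_m(u)=e^{2\pi\mathrm i\,m\cdot u/H}$ and $\hat\phi(m)=\mathbb E_*[\phi\,\overline{\chi_m}]$.

Given $m\ne0$, relabel the clients by a fixed rule so that $|m_1|=|m|$. With $\langle x\rangle=1+|x|$, define

$$\beta(m)=\prod_{k=1}^n\ \sum_{\mathcal J\subseteq\{1,\dots,k-1\}}\Big\langle p_km_k+\sum_{j\in\mathcal J}p_jm_j\Big\rangle^{-1},$$

$$V_0=H^{2/3}+\sum_{0<|m|\le\sqrt H}\frac{\beta(m)^2|m|^2}{\theta(m)^2},\qquad V=\min\{V_0,H^2\}.\tag{9}$$

**Lemma 7 (A Large Coefficient).** *For $H\ge H_0$, there are $i\ne j$ and $m=ae_i-a'e_j$, with $a,a'\ge1$, such that $\theta(m)\le C/Q$ and $|\hat\phi_i(m)|\ge c/|m|$.*

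**Lemma 8 (Decay of Coefficients).** *For $H\ge H_0$ and $0<|m|\le\sqrt H$, we have $\|\hat\phi(m)\|\le C\beta(m)$. Moreover, $\sum_{|m|>\sqrt H}\|\hat\phi(m)\|^2\le CH^{-1/2}$.*

**Lemma 9 (Size of $V$).** *Items (i)–(iii) of Theorem 2 hold.*

## C Lemma Proofs

### Proof of Lemma 1

The character $\chi_m$ is an eigenfunction of the counter chain, with eigenvalue $\lambda_m=\sum_jp_je^{-2\pi\mathrm im_j/H}$. We have

$$\operatorname{Re}(1-\lambda_m)\asymp\frac{|m|^2}{H^2},\qquad 1-\lambda_m=\frac{2\pi\mathrm i\,m\cdot p}H+\mathcal O\Big(\frac{|m|^2}{H^2}\Big).$$

Hence $|1-\lambda_m|\asymp\theta(m)/H$ and $1-|\lambda_m|^2\le C|m|^2/H^2$.

Write $U_r=\sum_{s<r}\lambda_m^s$. The differences $\chi_m(u^{s+1})-\lambda_m\chi_m(u^s)$ are orthogonal and have variance $1-|\lambda_m|^2$. Different characters are orthogonal because $u^0$ is uniform. Therefore

$$\mathbb E_*Z_i(b)^2=\sum_{m\ne0}|\hat\phi_i(m)|^2\Big(|U_b|^2+(1-|\lambda_m|^2)\sum_{r=1}^{b-1}|U_r|^2\Big).\tag{10}$$

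**(a)** Keep only the frequency from Lemma 7. It has $|m|\le CH^{1/3}$ by (3), so

$$1-|\lambda_m|^2\ge2p_ip_j\big(1-\cos(2\pi(a+a')/H)\big)\ge c|m|^2/H^2.$$

Choose $\ell=\lfloor cHQ\rfloor$ so that $\ell|1-\lambda_m|\le1$. Then $|U_\ell|\ge\ell/2$. Since $U_{r+\ell}=U_\ell+\lambda_m^\ell U_r$, we have $|U_r|^2+|U_{r+\ell}|^2\ge\ell^2/8$. Thus $\sum_{r<B}|U_r|^2\ge cB\ell^2$ for $B\ge4\ell$. Now (10) gives $\mathbb E_*Z_i(B)^2\ge cB\ell^2/H^2\ge cBQ^2$.

**(b)** Use $|U_r|\le2/|1-\lambda_m|$. For $b\le B$ and $B\ge H^2$, the bracket in (10) is at most $CB|m|^2/\theta(m)^2$. This is at most $CBH$ when $|m|>\sqrt H$. Lemma 8 therefore gives $\mathbb E_*Z_i(b)^2\le CBV_0$. Lemma 6(b) transfers this bound to $K_{ki}-bq_i$, and Lemma 6(a) supplies the alternative bound $CBH^2$. ∎

### Proof of Lemma 2

Consider $n$ consecutive stretches of time, in each of which every client averages. Suppose they contain $N$ averaging operations in total. We claim that every entry of the product is at least $\kappa^N$.

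Fix a column, and call a row reached if it is joined to that column by a chain of factors that are all at least $\kappa$. A reached row stays reached because $W_{ii}\ge\kappa$. By strong connectivity, each stretch adds a row until all are reached. This proves the claim.

By Markov's inequality and a union bound, every client averages within $\lceil2nH/\kappa\rceil$ iterations with probability at least $1/2$, from any state. In $n$ such windows there are at most $C$ averaging operations. So, with conditional probability at least $2^{-n}$, a block of $CH$ iterations has all entries at least $\kappa^C$. Submultiplicativity gives the contraction.

Rows of later products are convex combinations of rows of earlier ones. This gives both the common limit and $\phi_i\ge c$. ∎

### Proof of Lemma 3

Use (4) from time zero. In $x_k^t-x_l^t$, the coefficient of $g^s$ has modulus at most $\gamma\delta(\Pi_{s+1,t})$. By orthogonality and Lemma 2, the noise part has second moment at most $C\gamma^2H\sigma^2$.

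Conditioning on $\mathcal F_{s+1}$ and using Minkowski's inequality, the remaining part has $L^2$ norm at most

$$C\gamma\sum_{s<t}e^{-c(t-s)/H}\big(\mathbb E\|\nabla f_{i_s}(x^s_{i_s})\|^2\big)^{1/2}.$$

Square and sum over $t$, using Young's convolution inequality. Substitute $\|\nabla f_i(x_i^s)\|\le\|\nabla f(\bar x^s)\|+C\zeta+\mu\operatorname{osc}(x^s)$. The last term is absorbed because $\gamma\mu H$ is small. ∎

### Proof of Lemma 4

Let $N_r$ be an independent Poisson variable with mean $r$. Fourier inversion gives, for $r\ge H^2$,

$$\big|H^n\,\mathbb P(u^{N_r}=u)-1\big|\le\sum_{m\ne0}e^{-cr|m|^2/H^2}\le Ce^{-cr/H^2}.$$

Hence the function

$$v(u)=\int_0^\infty\big(\mathbb E[w(u^{N_r})\mid u^0=u]-\mathbb E_*w\big)\,dr$$

is bounded by $CH^2\|w\|_\infty$. It satisfies $v(u)-\sum_ip_iv(u-e_i)=w(u)-\mathbb E_*w$. Telescoping proves (a).

For (b), note that $\int_0^\infty\mathbb P(N_r=t)\,dr=1$. Thus, for $T\ge CH^2$,

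$$\sum_{t<T}\mathbb P(u^t=u)\ge\int_{T/4}^{T/2}\big(\mathbb P(u^{N_r}=u)-\mathbb P(N_r\ge T)\big)\,dr\ge\frac T4\Big(\frac{H^{-n}}2-e^{-cT}\Big)\ge cTH^{-n}.\qquad∎$$

### Proof of Lemma 5

**(a)** By Gamma tail bounds, $\mathcal G$ and $\{\tau\in\mathcal B\}$ hold except with probability $Ce^{-cH}$. Work on these events, and consider the first $H$ averaging operations.

Successive operations of one client are at least $1/2$ apart. No client waits longer than $2/\kappa$ for its next one. So any $C$ consecutive operations involve all clients. By the claim in the proof of Lemma 2, the product of the first $r\le H$ matrices has $\delta\le C\rho^r$. All later rows, including the limit, lie in the convex hull of its rows. This proves (a).

**(b)** Replacing $\tau_i$ by $\tau_i'$ changes the expected limit from $\phi(u)$ to $\phi(u-e_i)A(i,u)$. This includes the case $u_i=1$, where client $i$ then averages at time zero.

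Slide the $i$-th coordinate from $\tau_i'$ to $\tau_i$. The vector $F_H$ changes only when an operation $k$ of client $i$ passes an operation $l$ of some client $j$, which happens on $\Omega_{jkl}$. At least $k+l$ operations precede this pair and are unaffected. So the change is at most $C\rho^{k+l}$, and is zero if $k+l\ge H$. Summing gives the first assertion.

If $u_j$ is uniform, then $\tau_j$ has density

$$p_j\sum_{r=0}^{H-1}\mathbb P\big(\operatorname{Poisson}(Hp_j\tau)=r\big)\le p_j.$$

The event $\Omega_{jkl}$ requires $\tau_j$ to lie in an independent interval of mean length $1/(Hp_i)$. This gives the second assertion.

**(c)** Part (b) gives $\mathbb E_*[\|D_i\|\mid u_i]\le C/H$. Next, $\Omega_{jkl}$ requires client $i$ to have exactly $u_i-1$ activations before an independent time. Its probability given $u$ is therefore at most $\sup_s\mathbb P(\operatorname{Poisson}(s)=u_i-1)\le C/\sqrt{u_i}$. Hence $\|D_i(u)\|\le C/\sqrt{u_i}$, and

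$$\mathbb E_*\|D_i\|^2\le\frac1H\sum_{r=1}^H\frac C{H\sqrt r}\le CH^{-3/2}.\qquad∎$$

### Proof of Lemma 6

Define $y^0=0$ and $y^{s+1}=A(i_s,u^s)y^s+\mathbf 1\{i_s=i\}e_i$, so that $K=y_k^b$. We have $\operatorname{osc}(y^s)\le\sum_{r<s}\delta(\Pi_{r+1,s})$. By Lemma 2 and Minkowski's inequality, $\operatorname{osc}(y^s)$ has $L^{20}$ norm at most $CH$.

The number $\phi(u^b)y^b$ differs from $K$ by at most $\operatorname{osc}(y^b)$. By telescoping,

$$\phi(u^b)y^b=\sum_{s<b}D_{i_s}(u^s)y^s+\sum_{s<b}\mathbf 1\{i_s=i\}\phi_i(u^{s+1}).\tag{11}$$

By (2), the first sum is a martingale. The entries of $D_j$ sum to zero, so its increments are bounded by $\|D_{i_s}(u^s)\|\operatorname{osc}(y^s)$.

**(a)** Since $\|D_j\|\le2$, the martingale has second moment at most $CbH^2$. In the second sum, subtract $q_i$ from every term. The conditional mean of term $s$ given $\mathcal F_s$ is then $p_i\phi_i(u^s-e_i)-q_i$, which has stationary mean zero. By Lemma 4(a), the conditional mean of the sum of all later terms is at most $CH^2$ in modulus. Expanding the square gives $CbH^2$. Taking $\mathbb E_*$ in (11) gives the statement about the mean.

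**(b)** By Hölder's inequality and Lemma 5(c), each martingale increment has stationary second moment at most

$$C(H^{-3/2})^{9/10}H^2=CH^{13/20}.$$

The second sum in (11) equals

$$bq_i+p_iZ_i(b)+\sum_{s<b}(\mathbf 1\{i_s=i\}-p_i)\,\phi_i(u^{s+1}).$$

In stationarity, $i_s$ is independent of $(u^{s+1},i_{s+1},i_{s+2},\dots)$. The terms of the last sum are therefore orthogonal, and its second moment is at most $b$. ∎

### Proof of Lemma 7

When client $i$'s counter wraps around, $\phi_i$ jumps. Over a full cycle, this must be balanced by changes in the order of averaging. We show that those changes are detected by the resonant characters.

**Test Function.** Choose $i$ as in the definition of $Q$. For each $j\ne i$, choose $m^j=a_je_i-a_j'e_j$ with $\theta(m^j)\le1/Q$. By (3), $|m^j|\le CH^{1/3}$ and $|m^j\cdot p|\le CH^{-1/3}$. For a large constant $J$, set

$$G_j(u)=\Big|\frac1J\sum_{r=0}^{J-1}\chi_{rm^j}(u)\Big|^2\in[0,1],\qquad G=\sum_{j\ne i}G_j.$$

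The function $G_j$ depends only on $u_i$ and $u_j$. For large $H$, $\mathbb E_*[G_j\mid u_i]=1/J$.

**Balancing the Jump.** Write $D$ for the $i$-th entry of $D_i$. Then

$$\partial(u):=\phi_i(u-e_i)-\phi_i(u)=D(u)+d(u),\qquad d(u)=\mathbf 1\{u_i=1\}(1-W_{ii})\phi_i(u-e_i).$$

We have $\mathbb E_*\partial=0$. Strong connectivity gives $1-W_{ii}\ge\kappa$, so $\mathbb E_*d\ge c/H$ by Lemma 2. Also $0\le\mathbb E_*[Gd]\le n/(JH)$. Hence

$$\mathbb E_*[G\partial]\le-\frac cH+\frac n{JH}+\mathbb E_*\big[|G-1|\,|D|\big].\tag{12}$$

**Bounding the Last Term.** Apply Lemma 5(b). On $\Omega_{jkl}$, use

$$|G-1|\le(1-G_j)+\sum_{j'\ne i,j}G_{j'}.$$

The functions $G_{j'}$ do not involve $u_j$, so $\mathbb E_*[G_{j'}\mathbf 1_{\Omega_{jkl}}]\le C/(JH)$.

For the remaining part, fix $k,l,J$ and let $H\to\infty$. Given $u$, the times $\tau_i+S_{ik}$ and $\tau_j+S_{jl}$ have means

$$t_i=\frac{u_i+kH}{Hp_i},\qquad t_j=\frac{u_j+lH}{Hp_j}.$$

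By Gamma tail bounds, except with probability $o(1/H)$, both times are within $H^{-2/5}$ of their means and $\varepsilon\le H^{-2/5}$. On $\Omega_{jkl}$ this forces $|t_i-t_j|\le3H^{-2/5}$. Modulo one,

$$\frac{m^j\cdot u}H\equiv a_jp_i(t_i-t_j)+(m^j\cdot p)\,t_j=\mathcal O\big(H^{-1/15}+(l+1)H^{-1/3}\big).$$

So $1-G_j=o(1)$ there. Consequently $H\,\mathbb E_*[(1-G_j)\mathbf 1_{\Omega_{jkl}}]$ tends to zero, and it is always at most $C$. These estimates are uniform under Assumption 1. Summing against $\rho^{k+l}$ and using dominated convergence gives

$$\mathbb E_*\big[|G-1|\,|D|\big]\le\frac{C/J+o(1)}H.$$

**Extracting a Coefficient.** Choose $J$ large and then $H_0$ large. By (12), $|\mathbb E_*[G\partial]|\ge c/H$. The function $G$ is a combination of the characters $\chi_{rm^j}$ with $|r|<J$. Its coefficients are nonnegative and sum to $n-1$. Moreover,

$$|\mathbb E_*[\chi_m\partial]|\le\frac{2\pi|m|}H\,|\hat\phi_i(m)|.$$

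Thus some $m=rm^j$ with $1\le r<J$ has $|\hat\phi_i(m)|\ge c/|m|$. Finally, $\theta(m)\le J^2/Q$. ∎

### Proof of Lemma 8

**Integrals over Polytopes.** Call $P\subseteq\mathcal B$ a *difference polytope* if it is defined by inequalities $\tau_j-\tau_k\le b_{jk}$ for $0\le j,k\le n$, with $\tau_0=0$. For complex $\psi$ with bounded real parts, we claim

$$\Big|\int_Pe^{-\psi\cdot\tau}d\tau\Big|\le C\prod_{k=1}^n\ \sum_{\mathcal J\subseteq\{1,\dots,k-1\}}\Big\langle\psi_k+\sum_{j\in\mathcal J}\psi_j\Big\rangle^{-1}.\tag{13}$$

Use induction on $n$. If $|\psi_1|<1$, fix $\tau_1$ and apply the induction hypothesis to the slice.

Otherwise, split $P$ into at most $n^2$ pieces according to the active lower and upper bounds on $\tau_1$. Each piece projects onto a difference polytope in the other variables. Integrating over $\tau_1$ gives a factor $1/\psi_1$ and two endpoint terms. In each, $\tau_1$ is replaced by some $\tau_j$ plus a bounded constant. This adds $\psi_1$ to one remaining exponent, or to none if $j=0$. The induction hypothesis gives (13).

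**Low Frequencies.** Let $|m|\le\sqrt H$. Put $z_j=e^{-2\pi\mathrm im_j/H}$ and $\psi_j=Hp_j(1-z_j)$. Then $\psi_j=2\pi\mathrm ip_jm_j+\mathcal O(1)$.

Let $\Gamma_j$ be the $H$-th arrival time of an auxiliary Poisson process $N_j$ of rate $Hp_j$. Averaging $z_j^{u_j}$ times the density of $\tau_j$ over $u_j$ gives

$$p_jz_j\sum_{r=0}^{H-1}z_j^r\,\mathbb P(N_j(\tau_j)=r)=p_jz_j\,\mathbb E\big[e^{\psi_j(\Gamma_j-\tau_j)}\mathbf 1\{\tau_j<\Gamma_j\}\big].$$

To check this identity, condition on $N_j(\tau_j)=r$. Then $\Gamma_j-\tau_j$ is Gamma with shape $H-r$, and its moment generating function at $\psi_j$ is $z_j^{-(H-r)}=z_j^r$.

Lemma 5(a) now gives, with $\Gamma$ independent of $S$,

$$\hat\phi(m)=\Big(\prod_jp_jz_j\Big)\,\mathbb E\Big[\mathbf 1_{\mathcal G}\,e^{\psi\cdot\Gamma}\int_{\mathcal B\cap\prod_j[0,\Gamma_j]}F_H(\tau)e^{-\psi\cdot\tau}d\tau\Big]+\mathcal O(e^{-cH}).$$

Here $\mathbb E|e^{\psi\cdot\Gamma}|\le C$. Write $F_H=F_0+\sum_{r<H}(F_{r+1}-F_r)$. The $r$-th difference is constant on the cells cut out by the hyperplanes

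$$\tau_j+S_{jl}=\tau_{j'}+S_{j'l'},\qquad l,l'\le r.$$

There are at most $C(r+1)^{2n}$ cells, and each meets the domain of integration in a difference polytope. By (13) and Lemma 5(a), the integral has norm at most

$$C\beta(m)\sum_{r\ge0}(r+1)^{2n}\rho^r\le C\beta(m).$$

The exponentially small error is absorbed because $\beta(m)\ge cH^{-n/2}$.

**High Frequencies.** Lemma 5(c), together with $\mathbb P_*(u_j=1)=1/H$, gives $\mathbb E_*\|\phi(u-e_j)-\phi(u)\|\le C/H$. Since $\phi$ is bounded, $\mathbb E_*\|\phi(u-re_j)-\phi(u)\|^2\le Cr/H$.

Apply Parseval's identity and average over $1\le r\le\lceil\sqrt H\rceil$. When $|m_j|>\sqrt H$, a geometric sum shows that the average of $|e^{2\pi\mathrm irm_j/H}-1|^2$ is at least $1$. Summing over $j$ proves the second assertion. ∎

### Proof of Lemma 9

**(i)** The formula for $V_0$ makes sense for any $p\in[\kappa,2]^n$. It changes by a bounded factor when $p$ is multiplied by a number in $[1,2]$. It therefore suffices to estimate integrals over this box.

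Let $\nu\in\{4/3,2\}$. Summing successively over $m_n,\dots,m_2$ in the definition of $\beta$ gives

$$\sum_{|m|=N}\beta(m)^\nu\le CN^{-\nu}\qquad\text{for every }p.$$

Fix $m$ with $|m|=|m_j|=N$, and divide the range of $p_j$ into $N$ equal intervals. On each interval, $\beta(m)$ varies by a bounded factor. The average of $\theta(m)^{-\nu}$ over the interval is at most

$$C\int_{\mathbb R}(|x|+N^2/H)^{-\nu}dx\le C(H/N^2)^{\nu-1}.$$

Combining these estimates,

$$\int\sum_{|m|=N}\Big(\frac{\beta(m)N}{\theta(m)}\Big)^\nu dp\le C\Big(\frac H{N^2}\Big)^{\nu-1}.$$

For $N\le H^{1/3}$, use $\nu=4/3$ and $(\sum x_k^2)^{2/3}\le\sum x_k^{4/3}$. For $N>H^{1/3}$, use $\nu=2$ and Hölder's inequality. Then

$$\int V_0^{2/3}dp\le CH^{4/9}+C\sum_{N\le H^{1/3}}\frac{H^{1/3}}{N^{2/3}}+C\Big(\sum_{N>H^{1/3}}\frac H{N^2}\Big)^{2/3}\le CH^{4/9}.$$

Markov's inequality proves (i), in fact for $V_0$.

**(ii)** Apply this with $H=2^k$ and $y=k^2$, and use the Borel–Cantelli lemma. Other values of $H$ follow because $V_0$ is nondecreasing in $H$.

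**(iii)** For $n=2$, every nonzero $m$ has $\theta(m)\ge c/Q$. If its entries have opposite signs, this is the definition of $Q$. Otherwise $|m\cdot p|\ge\kappa$.

Use the coordinates $(m\cdot p,m_1)$. For $x\ge c/Q$, the set $\{\theta\le x\}$ is covered by $C(xQ)^{3/2}$ rectangles with sides $c_1/Q$ and $c_1\sqrt{H/Q}$. For small $c_1$, each contains at most one integer point, since the difference of two would violate $\theta\ge c/Q$.

Summing over dyadic $x$ gives $\sum_{m\ne0}\theta(m)^{-2}\le CQ^2$. Since $\beta(m)|m|\le C$ and $H^{2/3}\le CQ^2$, we conclude that $V\le CQ^2$. ∎
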